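# Polynomial-Time Blind Separation of Underdetermined Integer Mixtures From Few High-Precision Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of both factors of $\mathbf X=\mathbf{AS}$ from $N$ samples. We assume that the $m\times n$ matrix $\mathbf A$ has bounded integer entries, that the nonzero entries in each column of $\mathbf S$ are bounded and have a bounded joint density, and that $\mathbf X$ is known to polynomially many bits. Fix any pattern with at most $m-1$ active sources per sample. For most matrices whose word length is a large enough multiple of $m+\log N$, the most economical bounded integer factorization is unique and is the true one exactly when each source is sometimes active without any given other source. In that case we find it in polynomial time, and $2\log_2 n$ samples can be enough. For every integer matrix whose spark is at least a large multiple of $\log n$, we obtain polynomial time from $O((n/k)\log n)$ samples with random supports of size $k\le(1-\varepsilon)(\mathrm{Spark}(\mathbf A)-1)$, for fixed $\varepsilon>0$.**

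***Index Terms*—Blind source separation (BSS), dictionary learning, lattice reduction, sparse component analysis (SCA), underdetermined mixtures.**

## I. Introduction

In sparse component analysis (SCA), $m$ sensors record $N$ samples of a mixture

$$\mathbf X=\mathbf{AS},\qquad \mathbf A\in\mathbb R^{m\times n},\quad \mathbf S\in\mathbb R^{n\times N},\tag{1}$$

where each column of $\mathbf S$ has at most $k$ nonzero entries. The blind source separation (BSS) problem asks for both factors, up to permutation and scaling. How many sources may be active together, which patterns of activity suffice, and can the factors be found efficiently?

Georgiev, Theis, and Cichocki [1] studied the extreme level $k=m-1$. They cluster the samples into all $\binom n{m-1}$ hyperplanes spanned by columns of $\mathbf A$ and then intersect these hyperplanes. When every sample has $m-1$ active sources, this takes at least $m\binom n{m-1}$ samples. Cohen and Gillis [2] showed that the conditions of [1] admit exceptional nonunique cases, and gave polynomial sample bounds for $n\le m$. The uniqueness theorems of [3], [4] allow $n>m$, but require the columns used by any two samples to be jointly independent. For general real matrices, a parameter count calls for $N(m-k)\ge n(m-1)$; see [5].

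Polynomial-time algorithms are known under random source models, both for square matrices [6], [7] and for incoherent, well-conditioned, or random overcomplete matrices [8]–[10]. They do not reach $k=m-1$. Underdetermined independent component analysis [11] finds $\mathbf A$ without sparsity, but needs independent sources and does not return $\mathbf S$.

In this letter, the mixing matrix has finite word length, so that after scaling it is an integer matrix. The amplitudes remain continuous. We prove the following for data of sufficiently high precision.

1) For any pattern with up to $m-1$ active sources per sample, and for most matrices of sufficient word length, one combinatorial condition is necessary and sufficient for identification. When it holds, identification takes polynomial time (Corollary 1). The sources may be dependent, and their number is unknown.

2) For random supports, any fixed fraction of the spark can be reached for every integer matrix, with the optimal order of samples, provided the spark is at least a large multiple of $\log n$ (Theorem 4).

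3) In the setting of 1), uniqueness can be certified from the data in polynomial time (Theorem 5).

As far as we know, 1) is the first polynomial-time solution of an underdetermined BSS problem at the level $k=m-1$ with arbitrary separating supports. Its price is that $\mathbf A$ must be exactly integral and the noise exponentially small.

Our first step finds the smallest rational subspace through a sample. This is a known technique: it is integer relation detection [12], [13], in the form of the orthogonal lattice method of Nguyen and Stern [14], analyzed by Notarnicola and Wiese [15]. The difficulty is to pass from subspaces to individual columns. For binary columns, [14] uses strong lattice reduction, and the polynomial-time method of [16] takes $m$ of order $k^2$. Novikov and White [10] intersect the subspaces of different samples. At $k=m-1$, however, two distinct hyperplanes meet in dimension $m-2$ however many sources they share. Our main observation is that the *short integer vectors* in this intersection typically span exactly the shared columns. Lattice reduction has also been applied to inference when the signal, rather than the matrix, is discrete [17], [18].

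## II. Blind Source Separation

Let $m,n\ge2$ and $0<\delta<1$. Norms are Euclidean, $\log$ has base 2, and $\|\cdot\|_0$ counts nonzero entries. Let $T_t$ be the support of the $t$th column of $\mathbf S$, and put $V_I=\operatorname{span}\{\mathbf a_i:i\in I\}$.

We are given positive integers $B,P$ and a rational matrix $\hat{\mathbf X}$ whose columns satisfy $\|\hat{\mathbf x}_t-\mathbf x_t\|\le\eta:=2^{-P}$. The errors may be adversarial. Polynomial time means polynomial in $P$ and in the bit lengths of $B$ and $\hat{\mathbf X}$. We use four conditions.

B1) $\mathbf A$ has integer entries in $[-B,B]$. For each $t$, $|T_t|\le m-1$ and the columns indexed by $T_t$ are linearly independent.

B2) Given $\mathbf A$ and the supports, the nonzero part of each column of $\mathbf S$ is a random point of $[-1,1]^{T_t}$, with density at most $\rho\ge1$ times the uniform density.

B3) For all $i\ne j$, some $T_t$ contains $i$ but not $j$.

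B4) For a specified $\gamma\ge1$ and all $t,u$, every integer vector of norm at most $\gamma B$ in $V_{T_t}\cap V_{T_u}$ belongs to $V_{T_t\cap T_u}$.

Condition B2) requires no independence within or between samples. Condition B3) says that $\bigcap_{t:\,i\in T_t}T_t=\{i\}$ for each $i$, and implies that every source is active somewhere. It is known as complete separation [19], or the singleton intersection property [4]. Condition B4) holds for most matrices, by Theorem 3.

### A. The Subspace of One Sample

Let $\Lambda$ be a lattice of rank at most $m$, given by a rational basis. Compute an LLL-reduced basis in polynomial time [12]. Denote by $\Lambda[R]$ the set of its vectors of norm at most $2^{m/2}R$.

*Lemma 1:* The span of $\Lambda[R]$ contains every vector of $\Lambda$ of norm at most $R$.

*Proof:* Expand such a vector $\mathbf v\neq0$ in the reduced basis, and let $\mathbf b_j$ be the last basis vector used. Its Gram–Schmidt vector satisfies $\|\mathbf b_j^*\|\le\|\mathbf v\|$. A reduced basis has $\|\mathbf b_i\|\le2^{(j-1)/2}\|\mathbf b_j^*\|$ for all $i\le j$ [12, Prop. 1.6]. Hence $\mathbf b_1,\dots,\mathbf b_j\in\Lambda[R]$. ■

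Put $H=(mB)^m$ and

$$\Lambda_t=\{(\mathbf h,\ \eta^{-1}\mathbf h^\top\hat{\mathbf x}_t):\mathbf h\in\mathbb Z^m\}.$$

Let $W_t\subseteq\mathbb R^m$ be the orthogonal complement of the $\mathbf h$-parts of the vectors in $\Lambda_t[2H]$. The next lemma adapts [13]–[15] to our setting.

*Lemma 2:* a) Let $V$ be spanned by integer vectors with entries in $[-B,B]$. If $\operatorname{dist}(\hat{\mathbf x}_t,V)\le\eta$, then $W_t\subseteq V$.

b) Assume B1), B2), and

$$P\ge5m^2\log(mB)+\log(N\rho/\delta).\tag{2}$$

Then, with probability at least $1-\delta$,

$$W_t=V_{T_t}\quad\text{for all }t.\tag{3}$$

*Proof:* a) By Cramer's rule and Hadamard's inequality, $V^\perp$ is spanned by integer vectors $\mathbf h$ of norm at most $H$. Each has $|\mathbf h^\top\hat{\mathbf x}_t|\le H\eta$, so it gives a vector of $\Lambda_t$ of norm at most $2H$. Lemma 1 yields $V^\perp\subseteq W_t^\perp$.

b) Part a) gives $W_t\subseteq V_{T_t}$. Put $K=2^{m/2+1}H$, and note that $3K\le(mB)^{3m}$. Every $\mathbf h$-part in $\Lambda_t[2H]$ satisfies $\|\mathbf h\|\le K$ and $|\mathbf h^\top\mathbf x_t|\le2K\eta$.

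If $W_t\ne V_{T_t}$, one of these parts gives a nonzero integer vector $\mathbf g=(\mathbf h^\top\mathbf a_i)_{i\in T_t}$. Its entries are bounded by $\sqrt m BK$, and

$$\Big|\sum_{i\in T_t}g_iS_{it}\Big|\le2K\eta.$$

For a fixed nonzero integer $\mathbf g$, this inequality has probability at most $2K\eta\rho$, by B2). There are at most $(3\sqrt mBK)^{m-1}$ candidates. Thus the failure probability for one $t$ is at most $\rho\eta(mB)^{4m^2}\le\delta/N$. ■

### B. Matrix Identification

Call $(\mathbf A',\mathbf S')$ *admissible* if $\mathbf A'$ has integer entries in $[-B,B]$, $\mathbf S'$ is real, and every column of $\hat{\mathbf X}-\mathbf A'\mathbf S'$ has norm at most $\eta$. The number $n'$ of columns of $\mathbf A'$ is arbitrary.

We say that $\mathbf A$ is *identifiable* if every admissible pair with $n'\le n$ and $\|\mathbf S'\|_0\le\|\mathbf S\|_0$ has $\mathbf A'=\mathbf A$, up to permutation and scaling of columns.

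#### 1) Arbitrary Supports—Up to $m-1$ Active Sources

*Theorem 1: (Identifiability):* Assume B1), (3), and B4) with $\gamma=\sqrt m$. Then every admissible pair has $\|\mathbf S'\|_0\ge\|\mathbf S\|_0$. If B3) holds, $\mathbf A$ is identifiable. If B3) fails and the entries of $\mathbf A$ lie in $[-B/2,B/2]$, it is not.

*Proof:* Let $T'_t$ be the supports of an admissible pair. By Lemma 2a) and (3), the span of the columns $\mathbf a'_l$, $l\in T'_t$, contains $V_{T_t}$. Hence $|T'_t|\ge|T_t|$, which proves the first claim.

Consider an integer vector $\mathbf v\in V_{T_t}$ with $\|\mathbf v\|\le\sqrt mB$. It has a unique expression $\mathbf v=\mathbf A\boldsymbol\alpha$ with $\boldsymbol\alpha$ supported in $T_t$. If $\mathbf v$ also lies in $V_{T_u}$, then B4) shows that $\boldsymbol\alpha$ is supported in $T_t\cap T_u$. So $\boldsymbol\alpha=\boldsymbol\alpha(\mathbf v)$ does not depend on the choice of $t$.

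Now assume B3), $n'\le n$, and $\|\mathbf S'\|_0\le\|\mathbf S\|_0$. Then $|T'_t|=|T_t|$ for all $t$, and the $\mathbf a'_l$, $l\in T'_t$, form a basis of $V_{T_t}$. The vectors $\boldsymbol\alpha(\mathbf a'_l)$, $l\in T'_t$, therefore span the coordinate subspace $\mathbb R^{T_t}\subseteq\mathbb R^n$. As $t$ varies, these at most $n$ vectors span $\mathbb R^n$. They form a basis, and $n'=n$.

An intersection of spans of subsets of a basis is again such a span. By B3), each coordinate axis is an intersection of spaces $\mathbb R^{T_t}$, so it contains one of the basis vectors. Thus every $\mathbf a_i$ is proportional to its own column of $\mathbf A'$.

Finally, suppose that $i\ne j$ and every support containing $i$ contains $j$. If $i$ is never active, delete $\mathbf a_i$. Otherwise $\mathbf a_i,\mathbf a_j$ are independent. Replace $\mathbf a_i$ by $\mathbf a_i+\mathbf a_j$, and subtract row $i$ of $\mathbf S$ from row $j$. The product is unchanged, no support grows, and the new pair is admissible. Exactly one column direction has changed, so $\mathbf A$ is not identifiable. ■

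To compute $\mathbf A$, we refine the intersection of two rational subspaces $U,W$ by putting

$$U\wedge W=\operatorname{span}\,\Lambda[\sqrt mB],\qquad \Lambda=U\cap W\cap\mathbb Z^m.$$

A basis of $\Lambda$ can be found in polynomial time by the Hermite normal form [20]. The algorithm keeps a list $\mathcal F$ of lines through the origin. A subspace is *unresolved* if it is not spanned by the lines of $\mathcal F$ that it contains.

*Matrix Identification Algorithm:*

1) Compute $W_1,\dots,W_N$ and set $\mathcal F=\emptyset$.

2) While some $W_t$ is unresolved, perform the following round.

  2.1) Set $U=W_t$.

  2.2) For $u=1,\dots,N$: if $U\wedge W_u$ is unresolved, replace $U$ by $U\wedge W_u$.

  2.3) If $U$ is a line, add it to $\mathcal F$. Otherwise report failure.

3) Output an integer vector with coprime entries on each line of $\mathcal F$.

We also report failure if more than $mN$ rounds are needed.

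*Theorem 2: (Polynomial-Time Identification):* The algorithm runs in polynomial time on every input. Under B1), B3), (3), and B4) with $\gamma=2^m$, it outputs exactly the $n$ columns of $\mathbf A$, up to permutation and scaling.

*Proof:* Each subspace $U$ is either some $W_t$ or is spanned by integer vectors of norm at most $2^{m/2}\sqrt mB\le2^mB$. Bit lengths thus stay polynomial, and $\wedge$ is evaluated at most $mN^2$ times.

For correctness, we first show that

$$V_I\wedge W_u=V_{I\cap T_u}\quad\text{whenever }I\subseteq T_t.\tag{4}$$

By Lemma 1, the left side contains $\mathbf a_i$ for each $i\in I\cap T_u$. Conversely, it is spanned by integer vectors of $V_I\cap V_{T_u}$ of norm at most $2^mB$. By B4), these lie in $V_I\cap V_{T_t\cap T_u}$. This space equals $V_{I\cap T_u}$, since the columns indexed by $T_t$ are independent.

Next, in the notation of the preceding proof, $\boldsymbol\alpha(\mathbf a_j)$ is the $j$th unit vector. So for $I\subseteq T_t$ we have

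$$\mathbf a_j\in V_I\iff j\in I.\tag{5}$$

Suppose inductively that $\mathcal F$ consists of column directions of $\mathbf A$. By (5), $V_I$ is unresolved exactly when $I$ contains an index not yet found. By (4), a round produces a decreasing sequence of such sets $I$.

Let $i$ be an index not yet found in the final set. It belonged to the current set at every step. Hence, for each $u$ with $i\in T_u$, the replacement in step 2.2) was made. The final set is therefore contained in $\bigcap_{u:\,i\in T_u}T_u=\{i\}$.

Each round thus finds a new column. The loop continues as long as a column is missing, so it ends after $n\le mN$ rounds. ■

It remains to verify B4). The proof must control denominators, because an integer vector in $V_T$ need not be an integer combination of the columns.

*Theorem 3: (Most Matrices Satisfy B4):* Fix supports $T_1,\dots,T_N$ of size at most $m-1$, and fix $\gamma\ge1$. Let the entries of $\mathbf A$ be independent and uniform on $\{-L,\dots,L\}$, where

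$$L\ge(21\gamma mN/\delta)^{16},\qquad L\le B\le2L.\tag{6}$$

Then B1) and B4) hold with probability at least $1-\delta$.

*Proof:* Put $q=\lfloor L^{1/8}\rfloor$, so that $q\ge400(\gamma mN/\delta)^2$. An entry of $\mathbf A$ lies in a given residue class modulo $d$ with probability at most $1/d+1/(2L+1)$.

In Steps 1–3, $\mathbf M$ is the $m\times k$ submatrix indexed by one nonempty support. We study all integer vectors $\mathbf v=\mathbf M\boldsymbol\alpha$ with $\|\mathbf v\|\le\gamma B$.

*Step 1: Size of the coefficients.* Condition on all columns of $\mathbf M$ except $\mathbf m_j$, and choose a unit vector $\boldsymbol\nu$ orthogonal to them. Some coordinate of $\boldsymbol\nu$ has magnitude at least $m^{-1/2}$. Exposing the corresponding entry of $\mathbf m_j$ last gives

$$\Pr\{|\boldsymbol\nu^\top\mathbf m_j|<L/q\}\le\frac{2\sqrt mL/q+1}{2L+1}\le\frac{2\sqrt m}q.$$

Except with probability $2m^2/q$, none of these $k$ events occurs. Then $\mathbf M$ has full column rank. Since $\boldsymbol\nu^\top\mathbf v=\alpha_j\boldsymbol\nu^\top\mathbf m_j$, we also have $|\alpha_j|\le2\gamma q$ for all $j$.

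*Step 2: Large primes.* We claim that, except with probability $33m^2/q$, $\mathbf M$ has rank $k$ modulo every prime $p>q$. The argument is in the manner of Ekedahl's sieve [21].

Let $\mathbf Q_j$ be the leading $j\times j$ block of $\mathbf M$, and let $\mathbf M_j$ be the leading $(j+1)\times j$ block. Both exist for $j\le k\le m-1$. Put $\det\mathbf Q_0=1$. If $\det\mathbf Q_{j-1}\ne0$, then $\det\mathbf Q_j$ is a nonconstant affine function of its last diagonal entry. So all these determinants are nonzero, except with probability $m/(2L+1)\le m/q$.

Suppose that $\mathbf M$ loses rank modulo $p$. Take the least $j\ge1$ for which $\mathbf M_j$ has rank below $j$ modulo $p$. The block $\mathbf Q_j$ contains $\mathbf M_{j-1}$ and is contained in $\mathbf M_j$, so its rank modulo $p$ is exactly $j-1$. Thus $p$ divides $\det\mathbf Q_j$, and the last row of $\mathbf M_j$ annihilates the one-dimensional kernel of $\mathbf Q_j$ modulo $p$.

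Now fix $j$ and condition on a nonsingular $\mathbf Q_j$. We have $|\det\mathbf Q_j|\le(mL)^m\le L^{2m}$, and every $p>q$ exceeds $L^{1/8}$. So at most $16m$ primes are possible. For each, the next row annihilates the kernel with probability at most $1/p+1/(2L+1)\le2/q$. Summing over the primes and over $j$ proves the claim.

*Step 3: Denominators.* Let $q<d\le q^2$. Call $\mathbf z\in(\mathbb Z/d\mathbb Z)^k$ primitive if its entries generate $\mathbb Z/d\mathbb Z$. A uniformly random matrix modulo $d$ annihilates a fixed primitive vector with probability $d^{-m}$. The distribution of $\mathbf M$ modulo $d$ exceeds the uniform one by a factor of at most

$$\big(1+d/(2L+1)\big)^{mk}\le e^{m^2q^2/(2L)}\le2.$$

So the expected number of primitive solutions of $\mathbf{Mz}\equiv0\pmod d$ is at most $2d^{k-m}\le2/d$.

Multiplying one primitive solution by units gives $\varphi(d)\ge\sqrt{d/2}$ distinct ones, where $\varphi$ is Euler's function. The probability that a primitive solution exists for some $d\in(q,q^2]$ is therefore at most

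$$\sum_{d>q}2\sqrt2\,d^{-3/2}\le6/\sqrt q.$$

Exclude the exceptional events of Steps 1–3. The vector $\boldsymbol\alpha$ is rational. Let $d$ be its least common denominator. Then $d\boldsymbol\alpha$ is a primitive solution modulo every divisor $d'>1$ of $d$. By Step 2, all prime factors of $d$ are at most $q$. If $d>q$, multiplying these factors one at a time gives a divisor in $(q,q^2]$, which we have excluded. Hence $d\le q$.

*Step 4: Two supports.* Suppose that the conclusions of Steps 1–3 hold for all $N$ supports. Let $\mathbf v=\mathbf A\boldsymbol\alpha=\mathbf A\boldsymbol\beta$ be an integer vector of norm at most $\gamma B$, with $\boldsymbol\alpha$ supported in $T_t$ and $\boldsymbol\beta$ in $T_u$.

Clearing both denominators in $\boldsymbol\alpha-\boldsymbol\beta$ gives an integer vector $\mathbf z$ with $\mathbf{Az}=0$. It is supported in $T_t\cup T_u$, and its entries are bounded by $4\gamma q^3$. At most $(9\gamma q^3)^{2m}$ integer vectors obey these support and size bounds. For each nonzero one, the unconditional probability of $\mathbf{Az}=0$ is at most $(2L+1)^{-m}$. So a nonzero solution exists with probability at most

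$$\big(81\gamma^2q^6/(2L)\big)^m\le41\gamma^2/q^2.$$

If none exists, then $\boldsymbol\alpha=\boldsymbol\beta$, and so $\mathbf v\in V_{T_t\cap T_u}$.

The total failure probability is at most

$$N\left(\frac{35m^2}q+\frac6{\sqrt q}\right)+\frac{41N^2\gamma^2}{q^2}\le\delta.\qquad■$$

Lemma 2 and Theorems 1–3 now give our main result.

*Corollary 1: (BSS With $m-1$ Active Sources):* Fix any supports of size at most $m-1$. Let $\mathbf A$ be uniform on $\{-L,\dots,L\}^{m\times n}$, with

$$\log L\ge16m+16\log(21mN/\delta).$$

Put $B=2L$, and assume B2) and (2). With probability at least $1-2\delta$, $\mathbf A$ is identifiable if and only if B3) holds, and in that case the algorithm finds $n$ and $\mathbf A$ in polynomial time.

For the shortest permitted words, (2) asks for $O(m^3+m^2\log(N/\delta)+\log\rho)$ bits of precision. The level $m-1$ cannot be raised. If all samples have $m$ active sources and $n>m$, the pair $(\mathbf I,\mathbf X)$ is admissible, is at least as sparse, and has fewer columns.

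Three variants follow from Theorem 3.

1) The identifiability criterion alone needs only $\gamma=\sqrt m$. Words of $O(\log(mN/\delta))$ bits suffice for it.

2) Apply the theorem to all supports of size at most $m-1$, of which there are at most $n^m$. With words of $O(m\log n+\log(1/\delta))$ bits, all but a fraction $\delta$ of matrices then satisfy B1) and B4), with $\gamma=2^m$, for all patterns simultaneously.

3) Let a real matrix in $[-1,1]^{m\times n}$ have density at most $\rho'$ times the uniform density. Multiply it by $L\ge mn$ and round. Each integer matrix arises with probability at most $\rho'(2L)^{-mn}\le2\rho'(2L+1)^{-mn}$. So the theorem covers such quantized matrices, with $\delta/(2\rho')$ in place of $\delta$ in (6).

#### 2) Arbitrary Integer Matrices—Random Supports

We now drop B4) and the lower bound on the word length. Recall that $\mathrm{Spark}(\mathbf A)$ is the least number of dependent columns. Below, one may take $\kappa=\mathrm{Spark}(\mathbf A)-1$.

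*Theorem 4: (Any Fixed Fraction of the Spark):* Let $\mathbf A$ have integer entries in $[-B,B]$, and let any $\kappa$ of its columns be independent, where $\kappa\le n$. Let $0<\varepsilon<1$, $1\le k\le(1-\varepsilon)\kappa$, and $r=1+\lceil2/\varepsilon^2\rceil$. Let the supports be independent uniform $k$-subsets of $\{1,\dots,n\}$. Assume B2), (2), and

$$\frac n{\varepsilon k}\Big(2r+16\ln\frac n\delta\Big)\le N\le\delta\,e^{\varepsilon^2\kappa/16}.\tag{7}$$

Then, with probability at least $1-3\delta$, $\mathbf A$ can be recovered up to permutation and scaling. The running time is $N^r$ times a fixed polynomial.

*Proof:* Condition B1) holds because $k<\kappa\le m$. So (3) fails with probability at most $\delta$.

Put $c=\kappa-k\ge\varepsilon\kappa$. Call a vector *light* if it equals $\mathbf A\boldsymbol\alpha$ for some $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_0\le c$, and *heavy* otherwise. If such a light vector lies in $V_{T_t}$, then $\boldsymbol\alpha$ is supported in $T_t$, since the two representations involve at most $\kappa$ columns.

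Fix $r$ distinct samples, say $1,\dots,r$. We bound the probability that $V_{T_1}\cap\dots\cap V_{T_r}$ contains a heavy vector. The argument resembles the pruning step used for list decoding in [22].

Start from $U=V_{T_1}$. Generate each of $T_2,\dots,T_r$ by drawing a uniform $\kappa$-set $J$ and deleting $c$ uniformly chosen elements, one at a time. After each draw and each deletion, replace $U$ by $U\cap V_J$. The final $U$ is the intersection in question.

Call a deletion successful if it lowers $\dim U$, or if $U$ already has no heavy vector. A heavy vector of $U\subseteq V_J$ has more than $c$ nonzero coordinates on $J$, and deleting any one of them removes it from $U$. So, given the past, each deletion succeeds with probability at least $c/\kappa\ge\varepsilon$. The number of successes stochastically dominates a binomial variable of mean

$$\mu=(r-1)c\varepsilon\ge(r-1)\varepsilon^2\kappa\ge2\kappa.$$

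If a heavy vector survives, there were fewer than $k\le\mu/2$ successes. By Chernoff's bound, this has probability at most $e^{-\mu/8}\le e^{-r\varepsilon^2\kappa/16}$. There are at most $N^r$ choices of the samples. By (7), with probability at least $1-\delta$, every $r$-fold intersection consists of light vectors.

On this event, each such intersection equals $V_I$, where $I$ is the intersection of the $r$ supports. All its vectors are light, so also

$$V_{I'}\cap V_{T_u}=V_{I'\cap T_u}\quad\text{for all }I'\subseteq I\text{ and all }u.\tag{8}$$

Next, for $i\ne j$, a support contains $i$ and omits $j$ with probability $k(n-k)/(n(n-1))\ge\varepsilon k/n$. By (7) and Chernoff's bound, this happens at least $r$ times, except with probability $\delta/n^2$. So, with probability at least $1-\delta$, B3) holds and every index belongs to one of the sets $I$.

Run the Matrix Identification Algorithm with two changes. Start each round from an unresolved $r$-fold intersection of the $W_t$, and use $\cap$ in place of $\wedge$. The proof of Theorem 2 applies with (8) in place of (4). Here (5) holds because any $k+1$ columns are independent. Each subspace that occurs is some $V_{I'}$, so its reduced echelon basis has polynomial bit length. ■

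For fixed $\varepsilon$ and $\delta$, the range (7) is nonempty once $\kappa$ is a large enough multiple of $\ln n$. The order $(n/k)\ln n$ is then optimal. Indeed, a given source is never active with probability $(1-k/n)^N\ge e^{-Nk/(\varepsilon n)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, if $N\le(\varepsilon n/2k)\ln n$, some source is never active with probability at least $1-n^{-1/2}$.

### C. Identification of Sources

*Corollary 2: (Source Recovery):* Under the hypotheses of Theorem 2, or on the event in the proof of Theorem 4, all supports are recovered exactly. After the corresponding permutation and scaling of rows, each column of $\mathbf S$ is recovered with error at most $(mB)^m\eta$. This takes polynomial additional time.

*Proof:* By (3) and (5), $T_t=\{j:\mathbf a_j\in W_t\}$. Let $\mathbf M$ consist of the output columns indexed by $T_t$. Its entries are integers in $[-B,B]$, so $\det(\mathbf M^\top\mathbf M)\ge1$ and all its singular values are at most $mB$. The smallest is therefore at least $(mB)^{-m}$. The least-squares solution of $\mathbf{Ms}=\hat{\mathbf x}_t$ has the stated accuracy. ■

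## III. SCA

The Matrix Identification Algorithm can be run on any data matrix, whether or not it comes from the model. Its answer can then be certified.

*Theorem 5: (Verifiable SCA Conditions):* Let $\hat{\mathbf X}$ be any rational matrix. Suppose that the algorithm outputs $\mathbf A=(\mathbf a_1,\dots,\mathbf a_n)$, with $n\ge2$ and entries in $[-B,B]$. Define $T_t=\{j:\mathbf a_j\in W_t\}$, and suppose that:

i) for each $t$, the $\mathbf a_j$, $j\in T_t$, form a basis of $W_t$, with $\dim W_t<m$ and $\operatorname{dist}(\hat{\mathbf x}_t,W_t)\le\eta$;

ii) the sets $T_t$ satisfy B3);

iii) $W_t\wedge W_u=V_{T_t\cap T_u}$ for all $t,u$.

Then the least value of $\|\mathbf S'\|_0$ over all admissible pairs is $\sum_t|T_t|$. Up to permutation and scaling, $\mathbf A$ is the only matrix with at most $n$ columns that attains it. Conditions i)–iii) can be checked in polynomial time, and they hold under the hypotheses of Theorem 2.

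*Proof:* Project each $\hat{\mathbf x}_t$ onto $W_t$ and expand it in the basis from i). This gives an admissible pair $(\mathbf A,\mathbf S)$. By Lemma 2a), column $t$ of $\mathbf S$ has at least $\dim W_t$ nonzero entries, so its support is exactly $T_t$. Thus B1) and (3) hold.

By Lemma 1, $W_t\wedge W_u$ contains every integer vector of $W_t\cap W_u$ of norm at most $\sqrt mB$. So iii) gives B4) with $\gamma=\sqrt m$, and Theorem 1 applies.

The checks need only rational linear algebra and $N^2$ evaluations of $\wedge$. Under the hypotheses of Theorem 2, they succeed by (3)–(5). ■

## IV. Examples

The following examples are consequences of the theorems, not numerical experiments. We assume B2) and (2) throughout.

### A. Complete Case

If $m=n$ and $\mathbf A$ is invertible, B4) holds for every $\gamma$. Number the sources $0,\dots,n-1$. For each binary digit take two samples, one with the sources whose digit is 0 and one with those whose digit is 1. This pattern satisfies B3).

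Hence every invertible integer matrix is recovered in polynomial time from $2\lceil\log n\rceil$ samples, with probability at least $1-\delta$. No pattern satisfying B3) has fewer than $\log n$ samples, because distinct sources must be active in distinct sets of samples.

### B. Underdetermined Case

Take $n=1024$ and $m=513$. The same pattern has 20 samples, each with exactly $m-1=512$ active sources. For matrices as in Corollary 1, these 20 samples determine all 1024 columns in polynomial time, with probability at least $1-2\delta$. The parameter count for real matrices calls for $524\,288$ samples, and the method of [1] for $513\binom{1024}{512}$.

For the dimensions $3\times7$ used in [1], the seven supports $\{1,2\},\{2,3\},\dots,\{7,1\}$ satisfy B3). This example also shows that B4) cannot simply be omitted. Take seven rational planes in general position in $\mathbb R^3$, with one sample on each. For any cyclic order of the planes, the intersections of consecutive planes give a mixing matrix with this pattern. For large $B$, all these factorizations are admissible.

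## V. Conclusion

For most integer mixing matrices of sufficient word length, with continuous amplitudes and high-precision data, BSS with up to $m-1$ active sources is solvable in polynomial time whenever the matrix is identifiable in the sense of Section II-B. The exact requirement on the supports is complete separation, and uniqueness can be certified from the data. For arbitrary integer matrices and random supports, any fixed fraction of the spark can be reached under (7).

The results do not cover arbitrary real matrices or noise of inverse polynomial size. We leave open whether polynomial time at $k=m-1$, for all separating patterns, is possible with words of only logarithmic length.
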